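# A Prime-Power Law for Local Wake-Up Scheduling with Bounded Slot Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duty-cycled radios that must meet each neighbor every $U$ slots need a duty cycle of $1/U$ if they share a clock, and of order $1/\sqrt U$ if they do not coordinate at all. We determine, up to a constant factor, what local coordination achieves on general graphs with $N$ nodes. Slot boundaries are aligned, counters do not drift, and set-up messages are not charged.

Suppose that the only timing information is a slot counter modulo a fixed $P\ge U$, and let $q$ be the largest prime power dividing $P$. We prove that the best duty cycle computable from neighborhoods of radius $N^{o(1)}$ is
$$\max\{1/U,\ \sqrt{q/(PU)}\}$$
up to a factor of 18. Radius $2^{O(\sqrt{\log N})}$ suffices for the upper bound. Thus binary counters leave the square-root bound in force, whereas counters modulo $U(U-1)$ allow a duty cycle of $2/(U-1)$. If the modulus may grow with $N$, the optimal duty cycle at radius $r$ is $\Theta(N^{1/r}/U)$ whenever $U\ge N^{3/r}$.

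## I. Introduction

Battery-powered wireless nodes save energy by keeping their radios off in most time slots. A link can be used only when both of its ends are awake, so the saving that is possible under a delay bound depends on how well neighbors agree on the time.

The two extreme cases are well understood. With a network-wide time origin, one active slot in $U$ guarantees a rendezvous every $U$ slots. Without any coordination, order $\sqrt U$ active slots in $U$ are necessary and sufficient [2], [3].

De Pellegrini, Gomez, Miorandi and Chlamtac [1] asked for the energy–delay trade-off of distributed wake-up scheduling and for algorithms that scale. Their `BFS WAKE-UP` aligns all phases, in time proportional to the diameter. Their `PARALLEL WAKE-UP` works locally, but its bound on the number of phases grows with the degree. They also single out the choice of the *factor basis*, the set of primes from which periods are built, as a key open issue.

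In this paper we address the following questions: *How much energy can be saved if each schedule depends only on a small part of the network? Does the answer depend on the factor basis?*

Our contributions, all for the worst case over general graphs, are:

- the optimal duty cycle, within a factor of 18, for algorithms of subpolynomial locality that use counters of a fixed modulus $P$ (Theorem 1);
- an algorithm that, given a fixed modulus with $s\ge2$ pairwise coprime factors, gives every link a common phase using $s(s-1)$ phases per node and locality $2^{O((\log N)^{1/s})}$ (Theorem 4);
- a local solution of the heterogeneous problem of [1] with the basis $\{2,3\}$, for bounded delay constraints with slack 6, where no constant slack suffices for a basis of one prime (Corollary 1);
- the trade-off $\Theta(N^{1/r}/U)$ between duty cycle and locality $r$, when the modulus may grow with $N$ and $U\ge N^{3/r}$ (Theorem 3).

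Sec. II reviews earlier work and Sec. III defines the model. Sec. IV states the trade-offs and proves the main lower bound. Sec. V gives the algorithms, Sec. VI compares their guarantees, and Sec. VII concludes.

## II. Related Work

Quorum schedules guarantee a rendezvous for every clock offset and obey the square-root bound [2], [3]. Coprime periods are used for the same purpose in [4], and sharp bounds for neighbor discovery appear in [5]. Prime periods also arise in the recent self-stabilizing sleeping model [6]. In schemes such as [4], two nodes meet once per *product* of their periods. We use coprimality to make neighbors agree on a phase for *one* of the periods.

In S-MAC [7], nodes form synchronized clusters and border nodes follow several schedules. Network decompositions [8]–[10] turn this idea into a worst-case guarantee: $k$ schedules per node suffice at locality roughly $N^{1/k}$. For constant energy overhead, this locality is polynomial.

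Our main tools are topological. Conner and Floyd [11] constructed null-homotopic equivariant self-maps for cyclic groups whose order is not a prime power, and Bartsch [12] related such maps to the failure of Borsuk–Ulam theorems. Lemma 2 below is a two-dimensional map of this kind. Its proof uses averaging over subgroups of coprime index, as in Özaydin [13]. The lower bound combines the Borsuk–Ulam theorem for cyclic $p$-groups [14] with a form of the load bound for quorum systems [15].

Topological lower bounds are known for decompositions [8] and for self-stabilizing clocks [17]. Prime powers also govern wait-free renaming [16]. The exponent $1/s$ in Theorem 4 is reminiscent of polynomial representations modulo composite numbers [18].

For growing moduli, we time-share the exponential-shift clusters of Miller, Peng and Xu [19], in the overlapping form of Elkin and Neiman [20]. The matching lower bound uses an entropy inequality on trees [21], [22].

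### Main contributions

To our knowledge, no tight bounds on the duty cycle were known between the uncoordinated and the globally synchronized settings. We give such bounds for every fixed counter modulus, and show that they depend on its factorization.

## III. System Model

| Symbol | Meaning |
|---|---|
| $N$ | known bound on the number of nodes |
| $d(u,v)$ | hop distance |
| $P$, $\mathbb Z_P$ | counter modulus, integers modulo $P$ |
| $q$ | largest prime power dividing $P$ |
| $\alpha_v$ | counter origin of node $v$ |
| $A_v$ | active slots of node $v$ |
| $U$, $\delta$, $r$ | delay, duty cycle, locality |

The network is a connected graph $G=(V,E)$ with $2\le |V|\le N$. Nodes have distinct identifiers in $\{1,\dots,N^3\}$. In slot $t$, the counter of node $v$ reads $t-\alpha_v$ modulo $P$. The origins $\alpha_v\in\mathbb Z_P$ are arbitrary. We identify subsets of $\mathbb Z_P$ with periodic sets of slots.

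**Definition 1.** A *schedule* assigns a set $A_v\subseteq\mathbb Z_P$ to every node. Its *duty cycle* is $\max_v|A_v|/P$. It has *delay $U$* if, for every link $uv$, any $U$ consecutive slots contain a slot of $A_u\cap A_v$.

Delay $U$ implies $|A_u\cap A_v|\ge P/U$, so the duty cycle is at least $1/U$.

**Definition 2.** An algorithm has *locality $r$* if:

- (a) apart from the common parameters, the output of $v$ depends only on the subgraph induced by the nodes within $r$ hops, with their identifiers, constraints and origins;
- (b) adding $t$ to all origins shifts every output by $t$.

For a randomized algorithm, both conditions hold for each outcome of the random bits.

Condition (b) expresses the absence of a global clock: nodes observe only differences of origins. An algorithm of locality $r$ can be run with $r$ asynchronous exchanges of time-stamped messages. Its delay and duty cycle are the worst case over all inputs.

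### Key Assumptions

- As in [1], slot boundaries are aligned and energy is proportional to the duty cycle. Drift and collisions are not modeled.
- Neighbors know each other. Set-up messages have unrestricted size and are not charged.
- The counters modulo $P$ are the only timing information. In particular, there is no common starting slot and no longer auxiliary counter.

## IV. Characterization of the Local Wake-Up Problem

Define
$$\delta_0=\max\left\{\frac1U,\ \sqrt{\frac{q}{PU}}\right\}.$$

**Theorem 1.** *Fix integers $P\ge2$ and $1\le U\le P$.*

*(i) Some deterministic algorithm has delay $U$, duty cycle at most $18\delta_0$ and locality $2^{O(\sqrt{\log N})}$. The constant in the exponent depends on $P$.*

*(ii) Every algorithm with delay $U$ and duty cycle below $\delta_0$ has locality greater than $N^{1/(2q\log_2q)}-2$. This holds even on graphs of degree bounded in terms of $q$. It also holds for randomized algorithms whose failure probability is below a positive constant depending on $q$.*

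For $U=P$, the optimal number of active slots per frame is therefore $\Theta(\sqrt q)$, in place of the classical $\Theta(\sqrt P)$. Part (i) is proved in Sec. V. For part (ii) we recall the following result.

**Theorem 2** (Borsuk–Ulam theorem for cyclic $p$-groups [14]). *Let $q=p^\nu$ with $p$ prime, let $k=\nu q$ and $\zeta=\exp(2\pi i/q)$. Every continuous real function $F$ on the unit sphere of $\mathbb C^k$ is constant on some orbit $\{z,\zeta z,\dots,\zeta^{q-1}z\}$.*

This is [14, Thm. 1.1], applied to the projection of $(F(\zeta^jz))_j$ onto the sum-zero subspace of $\mathbb C^q$. For that representation, the threshold in [14] is at most $\nu(q-q/p)<k$.

*Proof of Theorem 1(ii).* Put $m=2\nu q\le 2q\log_2q$. Consider a deterministic algorithm with delay $U$, duty cycle $\delta$ and locality $r$, where $(r+2)^m\le N$. Since $\delta\ge1/U$, it suffices to prove $\delta^2\ge q/(PU)$.

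*The network.* Let $\ell=r+1$ and
$$X=\{x\in[0,\ell]^m:\max_i x_i=\ell\}.$$
The nodes are the integer points of $X$. Two distinct nodes are adjacent if they differ by at most 1 in every coordinate. There are at most $N$ nodes, and degrees are below $3^m$. Fix any identifiers.

Let $c(v)$ be the first index $i$ with $v_i=\ell$, and let $H$ be the subgroup of $\mathbb Z_P$ of order $q$. For $g\in H^m$, let $A_v(g)$ be the output of $v$ under the origins $\alpha_u=g_{c(u)}$. If $v_i=0$, every node $u$ with $c(u)=i$ is more than $r$ hops from $v$. In that case $A_v(g)$ does not depend on $g_i$.

*Interpolation.* For $x\in X$, round each coordinate independently to its floor or ceiling, preserving its mean. This gives a random node $\hat x$. Set
$$\mu_{x,g}(t)=\Pr[t\in A_{\hat x}(g)],\qquad t\in\mathbb Z_P .$$
Two independent roundings $\hat x,\hat x'$ are equal or adjacent. Hence
$$\sum_t\mu_{x,g}(t)\le\delta P,\qquad \sum_t\mu_{x,g}(t)^2=\mathbb E\,|A_{\hat x}(g)\cap A_{\hat x'}(g)|\ge\frac PU. \tag{1}$$

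The vector $\mu_{x,g}$ is continuous in $x$ and is independent of $g_i$ when $x_i=0$. Since $X$ projects radially onto a simplex, $\mu$ is a continuous function on the $m$-fold join $J=H*\dots*H$. The group $H$ acts on $J$ by adding the same element to every $g_i$. By Definition 2(b),
$$\mu_{x,g+h}(t)=\mu_{x,g}(t-h).$$

*A balanced point.* Let $F(x,g)$ be the mass of $\mu_{x,g}$ on the multiples of $q$. Since $\mathbb Z_P=H\oplus q\mathbb Z_P$, the values of $F$ on the orbit of $(x,g)$ are the masses of $\mu_{x,g}$ on the $q$ residue classes modulo $q$.

The graph $H*H$ is connected. Take a path from a vertex to its translate by a generator of $H$. The translates of this path define an equivariant map $S^1\to H*H$. The join of $k=m/2$ such maps sends the unit sphere of $\mathbb C^k$ equivariantly into $J$.

Theorem 2 now gives a point $(x,g)$ at which all $q$ residue classes have equal mass. At this point $\mu_{x,g}(t)\le\delta P/q$ for every $t$. By (1),
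$$P/U\le\delta^2P^2/q,$$
as required.

Only $q^m$ inputs were used. If a randomized algorithm fails with probability below $q^{-m}$, some outcome of its random bits succeeds on all of them, and the same proof applies. ∎

**Remark 1.** If $P$ is a prime power, then $\delta_0=1/\sqrt U$, however large $P$ is compared with $U$. With a fixed binary counter, subpolynomial locality does not overcome the bound for schedules chosen without communication.

The situation changes when the counter may grow with the network.

**Theorem 3.** *Let $r,U\ge1$ be integers and consider deterministic algorithms.*

*(i) For $0<\varepsilon\le1/2$, there are a modulus $P\le U\cdot\mathrm{poly}(N,1/\varepsilon,\log 2U)$ and an algorithm with locality $r$, delay $U$ and duty cycle at most $(1+4\varepsilon)(N/\varepsilon)^{1/r}/U$.*

*(ii) For any modulus, locality $r$ and delay $U\ge N^{3/r}$ force a duty cycle of at least $N^{1/r}/(48U)$.*

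*(iii) For any moduli, a fixed delay $U$ and a fixed duty cycle $\delta<1/\sqrt U$ force $r=\Omega(\log N)$.*

Part (i) is proved in Sec. V-B, and the other parts in App. D.

## V. Algorithms Design

### A. `COPRIME WAKE-UP` Algorithm

For $n\mid P$, a *phase of modulus $n$* is a residue class of slots modulo $n$. We want every node to hold a few phases, with a common one on each link.

A *patch* of modulus $n$ and *range* $R$ is a set $S\subseteq V$ with a function $c:S\to\mathbb Z_n$ such that $c(u)=c(v)$ whenever $u,v\in S$ and $d(u,v)\le R$. Each node knows whether it belongs to $S$ and, if so, its phase $c(v)$.

The algorithm starts with many patches and merges them. The initial patches come from a standard decomposition [8]–[10], derived in App. A.

**Lemma 1.** *For integers $m,R\ge1$, a deterministic algorithm of locality $RmN^{1/m}\operatorname{polylog}N$ partitions $V$ into clusters and colors them with $m$ colors. Distinct clusters of one color are more than $R$ hops apart. Every node is within $O(RN^{1/m}\log N)$ hops of the center of its cluster.*

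Merging relies on a finite object that depends only on the modulus. We identify points of a simplicial complex with their barycentric coordinates and use the $\ell_1$ norm.

**Lemma 2.** *Let $n=a_1\cdots a_k$, where $k\ge2$ and the $a_i\ge2$ are pairwise coprime. There is a finite two-dimensional simplicial complex $Z$, with a simplicial action $z\mapsto z+c$ of $\mathbb Z_n$, such that:*

*(i) there are $2k+2$ vertex orbits, and the vertices of any simplex lie in different orbits;*

*(ii) each vertex orbit has an equivariant map to some $\mathbb Z_{n/a_i}$;*

*(iii) there is a Lipschitz map $h:Z\times[0,1]\to Z$ for which $h(\cdot,0)$ is constant and $f=h(\cdot,1)$ is equivariant.*

The proof is in App. B. A node close to a patch can use the phase of that patch to contract $Z$ to a point. A node far from it applies $f$, which requires no phase. The map $h$ interpolates between the two.

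**Lemma 3** (merging). *For $n$ as in Lemma 2, every sufficiently large integer $\Lambda$ has the following property for all integers $M,R\ge1$. Given at most $M$ patches of modulus $n$ and range $27\Lambda^MR$, an algorithm of locality $13\Lambda^MR$ produces $2k+2$ patches of range $R$, each with a modulus of the form $n/a_i$. Every node lies in at most two new patches. Any two adjacent nodes covered by the old patches lie in a common new patch.*

*Proof.* Take $\Lambda\ge2$ with
$$\|h(z,x)-h(z',x')\|\le\Lambda(\|z-z'\|+|x-x'|),$$
and put $\rho=13\Lambda^MR$. Let the patches be $(S_i,c_i)$ for $i=1,\dots,M$, adding empty ones if needed. Their range is at least $2\rho+R$.

Node $v$ defines maps $\gamma_i^v:Z\to Z$ as follows. If $d(v,S_i)\ge\rho$, then $\gamma_i^v=f$. Otherwise, with $c$ the phase of a nearest node of $S_i$,
$$\gamma_i^v(z)=h\big(z-c,\ d(v,S_i)/\rho\big)+c. \tag{2}$$
All nearest nodes give the same $c$, and each $\gamma_i^v$ is $\Lambda$-Lipschitz. If $v\in S_i$, then $\gamma_i^v$ is constant. So for a covered node $v$, the composition $\gamma_M^v\circ\dots\circ\gamma_1^v$ is constant. Call its value $z(v)$.

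Shifting all phases by $t$ conjugates every $\gamma_i^v$ by that shift. It therefore replaces $z(v)$ by $z(v)+t$.

Let $u,v$ be covered nodes with $d(u,v)\le R$. If both use (2) for index $i$, they use the same $c$, because the range is at least $2\rho+R$. Also $f(z)=h(z-c,1)+c$ for every $c$. In all cases, therefore, $\gamma_i^u$ and $\gamma_i^v$ differ pointwise by at most $\Lambda R/\rho$. Replacing the maps one at a time gives
$$\|z(u)-z(v)\|\le\frac{\Lambda R}{\rho}\sum_{i=0}^{M-1}\Lambda^i\le\frac2{13}<\frac16. \tag{3}$$

Consider the vertices whose coordinate in $z(v)$ is at least $1/6$. Let $T(v)$ consist of the two with the largest coordinates, or of the single such vertex if there is only one. Break ties by a fixed order of the orbits, a rule that commutes with shifts. Since $z(v)$ has at most three nonzero coordinates, $T(v)$ carries mass at least $2/3$.

For each orbit $O$, form a patch from the covered nodes $v$ for which $T(v)$ has a vertex in $O$. The phase of $v$ is the image of that vertex under Lemma 2(ii). Each node lies in at most two of these patches.

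Suppose again that $d(u,v)\le R$. By (3), every vertex of $T(u)$ has a positive coordinate in $z(v)$. By Lemma 2(i), vertices of $T(u)$ and $T(v)$ in the same orbit must then coincide. So the new patches have range $R$. Finally, $T(u)$ carries mass greater than $2/3-1/6=1/2$ in $z(v)$, so it meets $T(v)$. ∎

Let $P=a_1\cdots a_s$, with $s\ge2$ pairwise coprime factors $a_i\ge2$, and fix $1\le j\le s-1$. Choose one $\Lambda$ that is valid for all products of at least two factors. Set
$$K=2s+2,\qquad b=\max\big\{\lceil(\log_2N)^{1/(j+1)}\rceil,\ 2^{s+1}K\big\},\qquad M=2Kb,\qquad \lambda=27\Lambda^M.$$

> **Algorithm 1: `COPRIME WAKE-UP`**
>
> 1. Apply Lemma 1 with $m=b^j$ and $R=\lambda^j+2$.
> 2. Enlarge every cluster by one hop, and give its nodes the origin of its center as a phase modulo $P$. Each color yields one patch.
> 3. For $\ell=1,\dots,j$, split the patches of each modulus into as few groups of size at most $M$ as possible. Replace each group by the output of Lemma 3 with $R=\lambda^{j-\ell}$.
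> 4. Every node outputs its phases in the final patches.

Empty patches are retained. The list of patches and its grouping therefore depend only on the common parameters.

**Theorem 4.** *For fixed $P$, `COPRIME WAKE-UP` is a deterministic algorithm with the following properties:*

*(i) each node outputs at most $2\binom{s}{j-1}$ phases, each modulo a product of $s-j$ of the $a_i$;*

*(ii) adjacent nodes output a common phase;*

*(iii) its locality is $2^{O((\log N)^{1/(j+1)})}$.*

*Proof.* After step 2, the patches have range $\lambda^j$ and every link has both ends in some patch. Each stage of step 3 preserves the latter property, divides the range by $\lambda$, and removes one factor from each modulus. Since $j\le s-1$, Lemma 3 is always applied to at least two factors. The final range is 1, which proves (ii).

We claim that there are at most $b^{j-\ell+1}$ patches before stage $\ell$. This holds for $\ell=1$. If it holds for some $\ell<j$, then that stage produces at most
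$$K\left(\frac{b^{j-\ell+1}}M+2^s\right)=\frac{b^{j-\ell}}2+2^sK\le b^{j-\ell}$$
patches. So at most $b\le M$ patches enter the last stage. They form one group per modulus, hence at most $\binom s{j-1}$ groups. Each group gives a node at most two phases, which proves (i).

Finally, $\lambda^j=2^{O(b)}$ and $N^{1/m}=2^{(\log_2N)/b^j}\le2^b$. All steps commute with shifts, and their total locality is $2^{O(b)}$. ∎

**Remark 2.** For $j=1$, each node holds at most two phases. This number is optimal. With one phase per node, all nodes would hold the same phase. On a long path this is impossible at sublinear locality, since the origins seen by one end can be shifted without affecting the other end.

A quorum handles the factor of $P$ on which neighbors have not agreed. The proof of the next lemma is in App. C.

**Lemma 4.** *Let $n\mid P$ and $U\le P$. There is a set $Q_n\subseteq\mathbb Z_P$ with $|Q_n|/P\le9\max\{1/U,1/\sqrt{nU}\}$ such that, whenever $c\equiv c'\pmod n$, any $U$ consecutive slots meet $(Q_n+c)\cap(Q_n+c')$.*

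*Proof of Theorem 1(i).* If $P$ is a prime power, take $A_v=Q_1+\alpha_v$.

Otherwise, apply Theorem 4 with $j=1$ to the factorization of $P$ into powers of distinct primes. Every node obtains at most two phases, each of some modulus $n\ge P/q$. For each phase, node $v$ takes the first slot $c$ of that phase at or after $\alpha_v$, and wakes up in $Q_n+c$. By Lemma 4, the common phase of each link gives delay $U$, and the duty cycle is at most $18\delta_0$. ∎

### B. `ROTATING WAKE-UP` Algorithm

With a long counter, cluster borders can move over time, so that no node bears their cost permanently.

Put $\beta=\ln(N/\varepsilon)/r$, $T=U\lceil2N^2/\varepsilon\rceil$ and $P=TW$, where $W$ is chosen below. A fixed table assigns to each identifier a list of $W$ weights in $[0,r)$.

> **Algorithm 2: `ROTATING WAKE-UP`**
>
> 1. Let $w_u(t)$ be entry $\lfloor(t-\alpha_u)/T\rfloor \bmod W$ of the list of $u$.
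> 2. Let $F_v(t)$ be the set of nodes $u$ whose score $w_u(t)-d(u,v)$ is within 1 of the largest score at $v$.
> 3. For every $t$ and every $u\in F_v(t)$, node $v$ wakes up in the slot of $\{t,\dots,t+U-1\}$ that is congruent to $\alpha_u$ modulo $U$.

*Proof of Theorem 3(i).* The largest score at $v$ is nonnegative, so every $u\in F_v(t)$ has $d(u,v)<r+1$. Hence the locality is $r$.

Consider a link $vv'$ and a slot $t$, and suppose that the largest score at $v$ is at least that at $v'$. A node attaining it lies in both $F_v(t)$ and $F_{v'}(t)$. Hence the delay is $U$.

Let $\bar F_v$ be the average of $|F_v(t)|$ over a period. The period splits into at most $NW$ intervals on which $F_v$ is constant. An interval of length $y$ causes at most $|F_v|(y/U+2)$ wake-ups. Therefore
$$\frac{|A_v|}P\le\frac{\bar F_v}U+\frac{2N^2}T\le\frac{\bar F_v+\varepsilon}U. \tag{4}$$

It remains to choose the table. First suppose that the weights are independent exponentials of rate $\beta$. Given the other weights, $u$ has the strictly largest score exactly when $w_u$ exceeds some threshold $\theta$. It belongs to $F_v$ exactly when $w_u\ge\theta-1$. The second event is at most $\mathrm e^\beta$ times as likely as the first. Summing over $u$ gives $\mathbb E|F_v|\le \mathrm e^\beta$.

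All weights are below $r$ with probability at least $1-\varepsilon$. Draw the table entries independently from the exponential distribution conditioned on being below $r$. Then
$$\mathbb E\bar F_v\le \mathrm e^\beta/(1-\varepsilon)\le(1+2\varepsilon)\mathrm e^\beta .$$

For a fixed input, $\bar F_v$ depends on at most $NW$ entries, and each changes it by at most $N/W$. By the bounded differences inequality, it exceeds its mean by $\varepsilon$ with probability at most $\exp(-2\varepsilon^2W/N^3)$.

There are $\exp(O(N^2+N\log P))$ choices of graph, identifiers, origins and node. So for some $W=\mathrm{poly}(N,1/\varepsilon,\log2U)$, one table is good for all of them. With that table, (4) is at most $(1+4\varepsilon)\mathrm e^\beta/U$. ∎

### C. Example

Suppose that one rendezvous per frame is required, so that $U=P$. For $P=2^{16}$, Theorem 1 shows that subpolynomial locality requires at least 256 active slots per frame.

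Now take $P=55440=16\cdot9\cdot5\cdot7\cdot11$. The differences of $D=\{0,1,2,5,8\}$ cover all residues modulo each of these five factors. So $nD$ can serve as $Q_n$ in the proof of Theorem 1(i), and ten active slots per frame suffice. Without communication, this frame needs at least $\lceil\sqrt{55440}\rceil=236$.

### D. Particular cases

For $U\ge3$ and $P=U(U-1)$, Theorem 4 gives each node at most two phases, each of modulus $U$ or $U-1$. Waking up in exactly those slots gives delay $U$ and duty cycle at most $2/(U-1)$.

In the heterogeneous problem of [1], node $v$ has an energy bound $L_v$ and a delay bound $U_v$. A schedule is *tight* if $|A_v|/P\le1/L_v$ for all $v$ and every link $uv$ has delay $\min(U_u,U_v)$. Let $D_v$ be the smallest delay bound among $v$ and its neighbors. The condition $L_v\le D_v$ is necessary.

**Corollary 1.** *Fix primes $p_1<\dots<p_s$, with $s\ge2$, and a bound $U_{\max}\ge2$ on all $U_v$. Let $P=\prod a_i$, where $a_i\ge U_{\max}$ is a fixed power of $p_i$. If $s(s-1)p_sL_v\le D_v$ for all $v$, then a tight schedule can be computed with locality $2^{O((\log N)^{1/s})}$.*

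*Proof.* Apply Theorem 4 with $j=s-1$. Each node obtains at most $s(s-1)$ phases, each modulo a single $a_i$. Node $v$ reduces such a phase modulo the largest power of $p_i$ not exceeding $D_v$, and wakes up in the resulting class. Its duty cycle is at most $s(s-1)p_s/D_v\le1/L_v$.

On a link $uv$, the common phase yields two nested classes. The larger of their moduli is at most $\max(D_u,D_v)\le\min(U_u,U_v)$. ∎

For the basis $\{2,3\}$, the condition is $6L_v\le D_v$. If instead $P$ is a fixed power of one prime, Theorem 1 shows that even uniform constraints with $U\le P$ require $L^2\le U$ at subpolynomial locality.

## VI. Performance Evaluation

The table compares worst-case guarantees for delay $U$.

| Method | Counter modulus | Duty cycle | Locality |
|---|---|---|---|
| Quorums [2], [3] | $U$ | $\Theta(1/\sqrt U)$ | $0$ |
| Global alignment [1] | $U$ | $1/U$ | diameter |
| Clusters of $k$ colors [8]–[10] | $U$ | $k/U$ | $kN^{1/k}\operatorname{polylog}N$ |
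| Theorem 1 | any fixed $P\ge U$ | $18\delta_0$ | $2^{O(\sqrt{\log N})}$ |
| Sec. V-D | $U(U-1)$, fixed | $2/(U-1)$ | $2^{O(\sqrt{\log N})}$ |
| Corollary 1 | fixed, $s$ primes | $s(s-1)p_s/U$ | $2^{O((\log N)^{1/s})}$ |
| Theorem 3 | grows with $N$ | $(1+O(\varepsilon))/U$ | $O(\varepsilon^{-1}\log(N/\varepsilon))$ |

These results describe scaling in $N$, and we make no claim about networks of practical size. The constant $\Lambda$ depends on $P$ and has not been estimated. The table used by Algorithm 2 comes from an existence argument. The graphs in Theorem 1(ii) are grids whose dimension grows with $q$, so that bound says nothing about planar deployments.

## VII. Conclusions

For a fixed counter modulus and general graphs, local coordination reduces the classical cost of order $\sqrt P$ active slots per frame to order $\sqrt q$, and subpolynomial locality can do no better. This gives the factor basis of [1] a precise role. One prime leaves the square-root bound in force, two primes allow constant overhead, and further primes improve our bound on the locality.

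The main remaining question is the exact locality needed for constant overhead with a fixed modulus. For $P=U(U-1)$ and $U\ge6$, our results place the locality needed for duty cycle $2/(U-1)$ between $\Omega(\log N)$ and $2^{O(\sqrt{\log N})}$.

## Appendix: Proofs

### A. Proof of Lemma 1

Work in the graph $G^R$, which joins nodes at distance at most $R$. Make one pass for each color.

At the start of a pass, all uncolored nodes are available. Choose an available center. Grow a ball around it among the available nodes until the next layer has fewer than $N^{-1/m}$ times as many nodes as the ball. Color the ball, make the ball and that layer unavailable, and repeat.

Each growth step multiplies the size of the ball by at least $1+N^{-1/m}$. So all radii are at most some $\rho=O(N^{1/m}\log N)$. Balls of one color are nonadjacent. A pass leaves less than an $N^{-1/m}$ fraction of its nodes uncolored, so $m$ passes color everything.

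By [10, Thm. 1.2], any graph can be colored with $O(\log N)$ colors, deterministically and with polylogarithmic locality, so that monochromatic components have diameter $O(\log N)$. Apply this to the $(2\rho+2)$-th power of $G^R$.

In each pass, process these auxiliary colors in order. Each component tries its own nodes as centers, in order of identifier. Different components of one auxiliary color inspect disjoint regions, so they can work in parallel. The total locality is $Rm\rho\operatorname{polylog}N$. ∎

### B. Proof of Lemma 2

*The complex.* Put $n_i=n/a_i$. Let $C_i$ be the circle $\mathbb R/n_i\mathbb Z$, with vertices at the multiples of $1/2$. For each $g\in\mathbb Z_n$, add a hub vertex joined to the point $g$ of every circle. This gives a connected graph $\Gamma$.

Let $Z$ consist of $n$ cones $K_g$, $g\in\mathbb Z_n$, with common base $\Gamma$ and distinct apexes. The group acts by translating the circles and the indices of the hubs and apexes. Write $\tau_g$ for the action of $g$, both on points and on chains.

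The hubs form one orbit, the apexes form another, and each circle contributes two. This gives (i). For (ii), send a vertex $x\in C_i$ to $\lfloor x\rfloor\bmod n_i$, and send the hub or apex of index $g$ to $g\bmod n_1$.

Collapsing the contractible subcomplex $K_0$ leaves a wedge of suspensions of $\Gamma$. So $Z$ is homotopy equivalent to a wedge of 2-spheres, and $\pi_2(Z)=H_2(Z)$ by the Hurewicz theorem. In particular, a self-map of $Z$ that is zero on $H_2(Z)$ is null-homotopic. We construct an equivariant map with this property.

*The map on $\Gamma$.* By the Chinese Remainder theorem, choose positive integers $b_i$ with
$$b_i\equiv1\pmod{n_i},\qquad b_i\equiv0\pmod{a_i}.$$
Let $\varphi$ be multiplication by $b_i$ on $C_i$, and the identity on the edges at the hubs. The first congruence makes $\varphi$ continuous and equivariant.

Let $\mathcal A=H_1(\Gamma)$ be the group of integer 1-cycles. We claim that some homomorphism $\theta:\mathcal A\to\mathcal A$ satisfies
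$$\varphi_*=\sum_{g\in\mathbb Z_n}\tau_g\theta\tau_{-g}. \tag{5}$$

Fix $i$. The subgroup $B_i=n_i\mathbb Z_n$ has order $a_i$. It fixes $C_i$ pointwise and, by coprimality, acts freely on all other vertices and edges of $\Gamma$. We can therefore choose, $B_i$-equivariantly, a path $\pi(x)$ from $0\in C_i$ to each vertex $x$, lying inside $C_i$ when $x\in C_i$.

For an oriented edge $e$ from $x$ to $y$, put $\Pi e=\pi(x)+e-\pi(y)$. This defines a $B_i$-equivariant projection of the 1-chains onto $\mathcal A$.

If $e$ lies in $C_i$, then $\varphi_*\Pi e=b_i\Pi e$, and we set $\theta_ie=(b_i/a_i)\Pi e$. In every other $B_i$-orbit of edges, set $\theta_ie=\varphi_*\Pi e$ on one representative and $\theta_ie=0$ on the rest. Checking each edge gives
$$\sum_{g\in B_i}\tau_g\theta_i\tau_{-g}=\varphi_*\Pi .$$
Restrict to $\mathcal A$ and sum over the $n_i$ cosets of $B_i$. This yields
$$\sum_{g\in\mathbb Z_n}\tau_g\theta_i\tau_{-g}=n_i\varphi_* .$$
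Since $\gcd(n_1,\dots,n_k)=1$, an integer combination of the $\theta_i$ satisfies (5).

*Extension to the cones.* Let $\kappa_g$ send a 1-chain of $\Gamma$ to its cone in $K_g$, oriented so that $\partial\kappa_gz=z$ for $z\in\mathcal A$. On $\mathcal A$, define
$$\sigma=\sum_g\kappa_g\tau_g\theta\tau_{-g}.$$
This map is equivariant, and $\partial\sigma=\varphi_*$ by (5).

On $K_0$, start with the cone of $\varphi$. Fix one of the projections $\Pi$ above. For each edge $e$, the chain $(\sigma-\kappa_0\varphi_*)\Pi e$ is a 2-cycle, so it is represented by a map from a sphere. Add that sphere to the map in the interior of the triangle over $e$. The resulting cellular map $f:K_0\to Z$ agrees with $\varphi$ on $\Gamma$, and its chain map satisfies
$$f_\#\kappa_0z=\sigma z\qquad(z\in\mathcal A).$$
By relative simplicial approximation, we may take $f$ piecewise linear.

Extend $f$ to the other cones by $f\tau_g=\tau_gf$. This is consistent, because the cones meet only in $\Gamma$. Since $\sigma$ is equivariant, $f_\#\kappa_gz=\sigma z$ for every $g$.

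Every 2-cycle of $Z$ has the form $\sum_g\kappa_gz_g$, with $z_g\in\mathcal A$ and $\sum_gz_g=0$. Its image is $\sigma(\sum_gz_g)=0$. Hence $f$ is null-homotopic. Another relative approximation gives a piecewise linear null-homotopy $h$. It is Lipschitz because $Z$ is finite. ∎

### C. Proof of Lemma 4

If $n\ge U$, take an $n$-periodic set with $\lceil n/U\rceil$ slots per period and gaps at most $U$. Its density is at most $2/U$, and the two translates coincide.

If $n<U$, put $a=P/n$, $u=\lfloor U/n\rfloor\le a$ and $b=\lceil\sqrt u\rceil$. Then $b\le\sqrt{2u}$ and $u-b+1\ge u/2$.

Let $D_1\subseteq\mathbb Z_a$ have $\lceil a/b\rceil$ points, with gaps at most $b$. Let $D_2\subseteq\mathbb Z_a$ be a union of $\lceil a/(u-b+1)\rceil$ blocks of $b$ consecutive points, whose starting points have gaps at most $u-b+1$. Any $u$ consecutive integers contain a whole block of any translate of $D_2$. That block meets every translate of $D_1$.

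Take $Q_n=n(D_1\cup D_2)$. Any $U$ consecutive slots contain $u$ consecutive members of $c+n\mathbb Z$, so they contain a rendezvous. Finally, since $u\ge U/(2n)$,
$$\frac{|Q_n|}P\le\frac1{na}\left(\frac{2a}{\sqrt u}+\sqrt{2u}\,\frac{3a}u\right)\le\frac{6+2\sqrt2}{\sqrt{nU}}<\frac9{\sqrt{nU}}.\qquad∎$$

### D. Proof of Theorem 3(ii) and (iii)

We use the following inequality ([21]; see [22, Eq. (2)]). Give the vertices of the infinite $\Delta$-regular tree, $\Delta\ge3$, independent identically distributed labels. Let finite-valued variables $X_v$ be obtained from the labels by a measurable rule that commutes with automorphisms. Then, for adjacent $u,v$, mutual information and entropy satisfy
$$I(X_u;X_v)\le\frac2\Delta H(X_v). \tag{6}$$

Consider an algorithm with locality $r$, delay $U$ and duty cycle at most $\delta$, where $1/U\le\delta\le1$. Put $\Delta=\lfloor(N/2)^{1/r}\rfloor\ge N^{1/r}/4$. If $\Delta\le2$, both conclusions are immediate, so assume $\Delta\ge3$.

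Label the tree with independent uniform identifiers and origins. Set $X_v=1$ if the identifiers within $r$ hops of $v$ are distinct and $0\in A_v$. Otherwise set $X_v=0$.

At most $2\Delta^r\le N$ nodes lie within $r$ hops of a link $uv$. With probability at least $1-1/N$ their identifiers are distinct, and then they form a valid input. Averaging over a common shift of the origins gives
$$\Pr[X_v=1]\le\delta,\qquad\Pr[X_u=X_v=1]\ge y_0:=\frac{1-1/N}U .$$

Let $\Psi(y,x)=y\ln(y/x)-y+x\ge0$. The mutual information is the sum of $\Psi$ over the four outcomes, with $y$ the joint probability and $x$ the product of the marginals. For $y\ge x$, the function $\Psi$ increases in $y$ and decreases in $x$. Also $H(X_v)\le\delta\ln(\mathrm e/\delta)\le\delta\ln(\mathrm eU)$. So whenever $\delta^2\le y_0$, inequality (6) gives
$$\Psi(y_0,\delta^2)\le\frac{2\delta\ln(\mathrm eU)}\Delta. \tag{7}$$

For (iii), the left side of (7) tends to a positive constant as $N\to\infty$. Hence $\Delta=O(1)$ and $r=\Omega(\log N)$.

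For (ii), if $\delta\ge U^{-2/3}/4$, the claim follows from $U\ge N^{3/r}$. Otherwise $y_0\ge1/(2U)$ gives $y_0/\delta^2\ge8U^{1/3}$, and
$$\Psi(y_0,\delta^2)\ge\frac{\ln(8U^{1/3})-1}{2U}\ge\frac{\ln(\mathrm eU)}{6U}.$$
By (7), $\delta\ge\Delta/(12U)\ge N^{1/r}/(48U)$. ∎
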